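\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Osc}{\mathrm{Osc}}
\newcommand{\VP}{\mathsf{VP}}
\newcommand{\VNP}{\mathsf{VNP}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{Quadratic Dependence on Depth in the Capacity of\\ Piecewise Polynomial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A piecewise polynomial network with $W$ parameters and $L$ layers has VC dimension $O(WL^2+WL\log W)$. The known lower bounds are linear in $L$, and it has been open since 1998 whether the quadratic term is needed. We settle this question for networks with general polynomial gates: with $p$ parameters and gates of degree $\beta\ge L^2$, only $L^2\log\beta$ gates suffice to reach the optimal order $pL^2\log\beta$. For standard networks with a fixed activation, such as the squared ReLU, we do not determine the VC dimension. We prove instead that it is $\Omega(WL^2/\log L)$, for $W$ polynomial in $L$, unless $\VP\ne\VNP$. Moreover, extending the ReLU bound $O(WL\log W)$ to any one such activation would give a nearly optimal exponential lower bound on the arithmetic circuit size of an explicit polynomial. An analogous result holds for recurrent networks. Finally, we improve the classical bound $2^{O(L^2)}$ on the number of oscillations of a standard network along a line to $2^{O(L^2/\log L)}$, and show that any further improvement in the order of the exponent would separate $\VP$ from $\VNP$.
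\end{abstract}

\bigskip
The VC dimension of a neural network determines how many examples are needed to learn with it when nothing is assumed about the data. Its dependence on depth is largely understood for the simplest activations. For threshold units depth has no effect. For ReLU networks with $W$ parameters and $L$ layers the dependence is linear: the VC dimension is $O(WL\log W)$ and can be $\Omega(WL\log(W/L))$ \cite{BHLM}.

The picture changes once the activation has a piece of degree two, as the squared ReLU and hard-swish do. The upper bound of Bartlett, Maiorov and Meir \cite{BMM} is then $O(WL^2+WL\log W)$, because the degree of the network in its parameters can grow by a constant factor in every layer. Telgarsky \cite{Telgarsky} obtained the same quadratic term for networks whose gates are general multivariate piecewise polynomials, both for the VC dimension and for the logarithm of the number of oscillations. The known lower bounds remain linear in $L$, and the gap was left open in \cite{BHLM}. For recurrent networks with $w$ parameters and $T$ steps there is a parallel gap, between $wT$ and $w^2T$, due to Koiran and Sontag \cite{KS}.

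The lower bounds of \cite{BMM,BHLM} store many bits in each parameter and read them out at a rate of about $\log W$ bits per layer. A quadratic lower bound calls for about $L$ bits per layer. An exponential degree allows this in principle, but it takes $L$ layers to build such a degree, and after each batch of bits one seems to have to build it again for the remaining digits.

Our main observation is that the degree needs to be built only once, if the bits are stored in the \emph{exponent} of a parameter $\theta$. From the powers $\theta,\theta^2,\theta^4,\dots,\theta^{2^{m-1}}$, the next $m$ bits can be read as the signs of $m$ multilinear polynomials. Deleting these bits only rescales each power, so no squaring has to be repeated. This proves that the quadratic term is necessary for general polynomial gates. For standard networks the remaining cost is the arithmetic complexity of the multilinear polynomials. As a result, upper bounds on sample complexity become lower bounds on arithmetic circuits.

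Several ingredients have precedents. The outer loop, which finds the piece containing a point, applies the inverse map of that piece and repeats, is the scheme of bit extraction \cite{BMM} and of the networks for iterated function systems in \cite{DSD}. Koiran \cite{Koiran} showed, using depth reduction, that bounds on real zeros imply hardness of the permanent. Polynomials whose coefficients have quadratic exponents, like ours, are used for this purpose in \cite{Tavenas,KPTT}; see also \cite{HY}. What we add is their repeated use at almost no cost in depth, and the link to the VC dimension. Grigoriev \cite{Grigoriev} obtained a nearly quadratic speedup of point location in a parallel model where the number of processors may grow exponentially. Barriers of a different kind, from Boolean complexity to depth separation, appear in \cite{VS}.

\section{Problem setup and main results}

We first fix the network models and recall the notions we need from algebraic complexity. Logarithms are in base two. We write $H(v)=1$ for $v>0$ and $H(v)=0$ otherwise.

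\subsection{Neural network notation}

\begin{Definition}[Gate network]
A \emph{gate network} of degree $\beta$ is a directed acyclic graph whose sources are real inputs and real parameters. Every other node is either a \emph{polynomial gate}, which applies a fixed real polynomial of total degree at most $\beta$ to its predecessors, or a \emph{threshold gate}, which applies $H$ to a single predecessor. The output is a threshold gate.
\end{Definition}

These are semi-algebraic networks in the sense of \cite{Telgarsky}. The \emph{depth} of a network is the number of edges on its longest path. We denote by $\VC^{\rm gate}(p,L,\beta,U)$ the largest VC dimension of a gate network with at most $p$ parameters, depth at most $L$, degree $\beta$ and at most $U$ gates.

\begin{Definition}[Admissible activation]
A function $\sigma:\RR\to\RR$ is \emph{admissible} if finitely many breakpoints divide $\RR$ into open intervals on each of which $\sigma$ is a polynomial, these polynomials are not all the same, and at least one has degree two or more.
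\end{Definition}

Throughout, $\sigma$ is a fixed admissible activation, and constants in statements about $\sigma$ may depend on it.

A \emph{standard network} is a directed acyclic graph in which each hidden unit applies $\sigma$ to an affine function of its predecessors. It has one affine output unit $f$, and the label is $H(f)$. Every weight and every bias counts as a parameter. We write $\VC_\sigma(W,L)$ for the largest VC dimension of such an architecture with at most $W$ parameters and depth at most $L$. For the same architectures, let all inputs and parameters be affine functions of one real variable $\tau$. The largest possible number of changes of the label as $\tau$ increases is denoted by $\Osc_\sigma(W,L)$.

A \emph{recurrent network} reads real vectors $x_1,\dots,x_T$, computes
\[
h_t=\sigma(Ah_{t-1}+Bx_t+b),
\]
and outputs $H$ of an affine function of $h_T$. The architecture specifies which entries of $A$ and $B$ may be nonzero. The parameters are these entries, together with $b$, $h_0$ and the output coefficients. We write $\VC^{\rm rec}_\sigma(w,T)$ for the largest VC dimension with at most $w$ parameters.

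\subsection{Arithmetic circuits}

An arithmetic circuit computes a polynomial from its variables and arbitrary real constants, using additions and multiplications of two arguments. Its size is the number of operations. We will use a single family of polynomials,
\begin{equation}\label{eq:Q}
Q_m(Y)=\sum_{x\in\{0,1\}^m}\ \prod_{i,j=0}^{m-1}Y_{ij}^{\,x_ix_j},\qquad m\ge2,
\end{equation}
and we let $C(m)$ be the size of the smallest circuit for $Q_m$. Since $Q_m$ depends on all of its $m^2$ variables,
\[
m^2-1\le C(m)\le m^22^m .
\]
Each factor in \eqref{eq:Q} equals $1+x_ix_j(Y_{ij}-1)$, so the family belongs to Valiant's class $\VNP$ \cite{Valiant,Burgisser}. Hence $C(m)=m^{O(1)}$ if $\VP=\VNP$, that is, if the permanent has circuits of polynomial size. Both classes are taken over $\RR$.

\subsection{Main results}

Our first result shows that the quadratic term is necessary for gate networks.

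\begin{Theorem}\label{thm:gate}
Let $p\ge1$, $L\ge7$ and $\beta\ge L^2$, and let $L^2\log\beta\le U\le\beta^L$. Then, with absolute constants,
\[
\VC^{\rm gate}(p,L,\beta,U)=\Theta(pL^2\log\beta).
\]
\end{Theorem}

For comparison, ordinary bit extraction with $L^2\log\beta$ gates gives order $pL\log\beta$. The gates in Theorem~\ref{thm:gate} are explicit, but they have many monomials. A standard network has to compute them, and the next theorem accounts for this cost.

\begin{Theorem}\label{thm:main}
For every admissible $\sigma$ there are an integer $a\ge2$ and a constant $c>0$ such that, for all $m\ge2$,
\begin{align*}
\VC_\sigma(W,L)&\ge c\,WL\,\frac{m}{\log m} &&\text{if } L\ge am \text{ and } W\ge L\,C(m)^a,\\
\VC^{\rm rec}_\sigma(w,T)&\ge c\,wT\,\frac{m}{\log m} &&\text{if } T\ge am \text{ and } w\ge C(m)^a .
\end{align*}
\end{Theorem}

\begin{Corollary}\label{cor:barrier}
Let $\sigma$ be admissible.
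\begin{enumerate}
\item If $\VC_\sigma(W,L)=O(WL\log W)$, or if $\VC^{\rm rec}_\sigma(w,T)=O(wT\log (wT))$, then
\[
C(m)\ge 2^{\Omega(m/\log m)} .
\]
\item If $\VP=\VNP$, then there are constants $b,\varepsilon>0$ such that, for large $L$ and $w$,
\[
\VC_\sigma(W,L)=\Omega\!\left(\frac{WL^2}{\log L}\right)\ \text{ for } W\ge L^b,
\qquad
\VC^{\rm rec}_\sigma(w,T)=\Omega(w^{1+\varepsilon}T)\ \text{ for } T\ge w .
\]
\end{enumerate}
\end{Corollary}

\begin{proof}
For the first part take $L=T=am$, $W=LC(m)^a$ and $w=C(m)^a$. Since $C(m)\ge m$, either hypothesis gives $m/\log m=O(\log C(m))$. For the second part, fix $b_0$ with $C(m)\le m^{b_0}$ for all $m\geq 2$. Take $m=\lfloor L/a\rfloor$ in the feedforward case and $m=\lfloor w^{1/(ab_0)}\rfloor$ in the recurrent case.
\end{proof}

Thus replacing $L^2$ by $L^{1.99}$ in the bound of \cite{BMM}, even for the squared ReLU alone, would prove $\VP\neq\VNP$. That separation is widely believed, so the corollary is not evidence that standard networks attain the quadratic bound. It identifies what any proof to the contrary must accomplish.

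The corollary leaves room for a saving of a factor $\log L$. For the number of oscillations this saving can in fact be made.

\begin{Theorem}\label{thm:osc}
If $W\le2^{\sqrt L}$, then
\[
\log\Osc_\sigma(W,L)=O(L^2/\log L).
\]
If $\VP=\VNP$, then for some constant $b$ and all large $L$ and $W\ge L^b$ we also have $\log\Osc_\sigma(W,L)=\Omega(L^2/\log L)$.
\end{Theorem}

The first statement is unconditional. It improves the bound $O(L^2)$ given in this range by counting layer by layer \cite{BMM,Telgarsky}.

Section~\ref{sec:prelim} collects two tools, and Section~\ref{sec:proof} proves the lower bounds of Theorems~\ref{thm:gate} and~\ref{thm:main}. The remaining proofs are in Appendix~\ref{app}.

\section{Theoretical preliminaries}\label{sec:prelim}

\subsection{Elementary networks}

An \emph{elementary network} is a directed acyclic graph with three kinds of gates: affine functions of any number of predecessors, products of two values, and thresholds $H$. It is \emph{layered} if each gate reads only from the preceding layer. Its \emph{width} is then the size of its largest layer. Values can be carried forward by affine gates, so a network with $n$ nodes can be made layered with the same depth and with width at most $n$.

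We call an evaluation \emph{safe} if no threshold gate receives the value $0$. The following standard facts let us pass from safe evaluations to the activation $\sigma$. A proof is included in Appendix~\ref{app}.

\begin{Lemma}\label{lem:gadget}
There is a constant $\kappa$ such that each of the functions $x$, $xy$ and $H(x)$ is the limit, as $\eta\downarrow0$, of affine combinations of at most $\kappa$ units $\sigma(\text{affine})$ whose coefficients depend on $\eta$. The convergence is locally uniform on $\RR$, $\RR^2$ and $\RR\setminus\{0\}$, respectively. For the function $x$ one unit suffices.
\end{Lemma}

\textbf{Replacement.} Given an elementary network, replace each gate by the corresponding group of units. For an affine gate, apply the approximation of the identity to its affine function. The affine combination at the end of each group is absorbed into the units that read it, and an affine output gate is left as the output unit. This preserves the depth, and the number of parameters is at most a constant times the number of edges and gates. The resulting architecture does not depend on $\eta$.

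In a safe evaluation, induction along the graph shows that the value representing each gate converges to its true value as $\eta\downarrow0$. Therefore, on any finite set of safe evaluations with nonzero outputs, all labels are reproduced once $\eta$ is small.

\subsection{Depth reduction}

We use the theorem of Valiant, Skyum, Berkowitz and Rackoff in its form with unbounded sums \cite{VSBR}; see also \cite{SY}.

\begin{Lemma}\label{lem:vsbr}
Suppose a real polynomial of degree $d\ge2$ in $n$ variables has an arithmetic circuit of size $s$. Then it is computed by an elementary network without thresholds, of depth $O(\log d)$ and with $(nsd)^{O(1)}$ gates.
\end{Lemma}

In particular, $Q_m$ is computed in depth $O(\log m)$ with $C(m)^{O(1)}$ gates.

\section{Proof of the lower bounds}\label{sec:proof}

Fix integers $m\ge2$ and $k\ge1$, and put $N=2^m$. For an integer $0\le x<N$ we write $x_0,\dots,x_{m-1}$ for its binary digits, so that $x=\sum_i2^ix_i$. The proof has the following steps.
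\begin{enumerate}
\item An integer $0\le u<N^k$ is stored in the parameter $\theta=4^{2u+1}$. We compute, once, the vector
\begin{equation}\label{eq:Z}
Z(u)=\big(4^{\,2^i(2u+1)}\big)_{i=0}^{m-1}=\big(\theta,\theta^2,\dots,\theta^{2^{m-1}}\big).
\end{equation}
\item The $m$ bits of the leading base-$N$ digit of $u$ are the signs of $m$ multilinear polynomials at $Z(u)$ (Lemma~\ref{lem:digit}).
\item From these bits and $Z(u)$ we obtain the vector $Z$ of the remaining digits (Section~\ref{sub:stage}). After $k$ stages all $mk$ bits have been read.
\item With polynomial gates a stage has depth $3$ (Section~\ref{sub:gate}). With elementary gates it has depth $O(\log m)$ and width $C(m)^{O(1)}$ (Sections~\ref{sub:ff} and~\ref{sub:rec}).
\end{enumerate}

For an integer $s\ge1$ and $0\le l<m$, define
\begin{equation}\label{eq:P}
P_{s,l}(z)=\sum_{x=0}^{N-1}(-1)^{x_l+1}\,4^{-sx(x+1)}\prod_{i=0}^{m-1}z_i^{x_i}.
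\end{equation}

\begin{Lemma}\label{lem:digit}
Let $0\le u<Ns$ be an integer and let $d=\lfloor u/s\rfloor$. Then $P_{s,l}(Z(u))$ is positive if $d_l=1$ and negative if $d_l=0$.
\end{Lemma}

\begin{proof}
At $z=Z(u)$ the product in \eqref{eq:P} equals $4^{x(2u+1)}$. Hence
\[
P_{s,l}(Z(u))=\sum_{x=0}^{N-1}(-1)^{x_l+1}4^{E(x)},\qquad E(x)=x(2u+1)-sx(x+1).
\]
We have $E(x)-E(x-1)=2(u-sx)+1$. This is at least $1$ when $x\le d$. When $x>d$ we have $sx\ge u+1$, so it is at most $-1$. It follows that $E(x)\le E(d)-|x-d|$ for all $x$, and
\[
\sum_{x\ne d}4^{E(x)}\le 2\cdot4^{E(d)}\sum_{n\ge1}4^{-n}=\tfrac23\,4^{E(d)} .
\]
The term $x=d$ therefore determines the sign.
\end{proof}

\subsection{Construction of one stage}\label{sub:stage}

The \emph{stage at scale $s$} maps $z\in\RR^m$ to $z'\in\RR^m$ by
\begin{equation}\label{eq:stage}
b_l=H\big(P_{s,l}(z)\big),\qquad
z_i'=z_i\prod_{l=0}^{m-1}\Big(1+b_l\big(4^{-s2^{i+l+1}}-1\big)\Big).
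\end{equation}
Suppose that $z=Z(u)$ with $0\le u<Ns$. By Lemma~\ref{lem:digit} the evaluation is safe and $b_l=d_l$. Consequently
\[
z_i'=4^{\,2^i(2u+1)}\cdot4^{-2^{i+1}sd}=4^{\,2^i(2(u-sd)+1)},
\]
that is, $z'=Z(u\bmod s)$.

Now start from $Z(u)$ with $0\le u<N^k$, and apply the stages at scales $N^{k-1},\dots,N,1$ in this order. By induction, the stage at scale $N^j$ receives $Z(u\bmod N^{j+1})$, and its threshold gate $b_l$ returns bit number $mj+l$ of $u$. We call the whole computation, from $\theta$ to these bits, the \emph{decoder}. Its threshold gates are denoted by $B_0,\dots,B_{mk-1}$, where $B_\nu$ returns bit $\nu$.

\textbf{The shattered set.} Take parameters $\theta_1,\dots,\theta_p$ and inputs $(e,g)\in\RR^p\times\RR^{mk}$. Feed
\begin{equation}\label{eq:select}
\theta=\sum_{r=1}^p\theta_re_r
\end{equation}
to the decoder, and take as the label $H$ of
\begin{equation}\label{eq:read}
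\sum_{\nu=0}^{mk-1}g_\nu B_\nu-\tfrac12 .
\end{equation}
Consider the $pmk$ inputs in which $e$ and $g$ are both standard basis vectors, indexed by pairs $(r,\nu)$. Given labels $y_{r\nu}\in\{0,1\}$, set
\[
u_r=\sum_\nu2^\nu y_{r\nu},\qquad \theta_r=4^{2u_r+1}.
\]
On input $(r,\nu)$ the evaluation is safe and \eqref{eq:read} equals $y_{r\nu}-\frac12$. So these $pmk$ inputs are shattered. It remains to count resources in each model.

\subsection{Construction of the gate network}\label{sub:gate}

Under the assumptions of Theorem~\ref{thm:gate}, put
\[
\ell=\lfloor\log\beta\rfloor,\qquad k=\lfloor(L-3)/4\rfloor,\qquad m=k\ell .
\]
Then $m\le\frac14\sqrt\beta\log\beta\le\beta/2$, so $m+1\le\beta$.

To compute \eqref{eq:Z}, set $z_0=\theta$. For $i\geq 1$, obtain $z_i$ as the power $z_{i'}^{2^{i-i'}}$, where $i'=\max(0,i-\ell)$. This takes $m-1$ gates of degree at most $\beta$, and depth at most $k$. A stage \eqref{eq:stage} consists of $m$ gates of degree $m$, then $m$ thresholds, then $m$ gates of degree $m+1$. Each of \eqref{eq:select} and \eqref{eq:read} is one gate of degree two, and a last threshold gives the label.

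The depth is at most $4k+3\le L$, and the number of gates is at most $4mk+2\le L^2\log\beta$. The network shatters $pk^2\ell=\Omega(pL^2\log\beta)$ points. This proves the lower bound in Theorem~\ref{thm:gate}.

\subsection{Construction of the standard network}\label{sub:ff}

The polynomials \eqref{eq:P} are restrictions of $Q_m$, up to sign. Indeed, substitute
\[
Y_{ij}=4^{-s2^{i+j}}\quad(i\ne j),\qquad Y_{ii}=\epsilon_i\,4^{-s(4^i+2^i)}z_i,
\]
where $\epsilon_l=-1$ and $\epsilon_i=1$ for $i\neq l$. Since $x(x+1)=\sum_{i,j}2^{i+j}x_ix_j+\sum_i2^ix_i$, we get
\begin{equation}\label{eq:PQ}
P_{s,l}(z)=-Q_m(Y).
\end{equation}

\begin{Lemma}\label{lem:decoder}
There is an absolute constant $a_0$ such that the decoder is computed by a layered elementary network of width $S\le C(m)^{a_0}$ and depth $D\le a_0(m+k\log m)$, whose only threshold gates are the $B_\nu$.
\end{Lemma}

\begin{proof}
Repeated squaring gives \eqref{eq:Z} in $m-1$ layers of width at most $m$. In each stage the matrices $Y$ are affine functions of $z$. By \eqref{eq:PQ} and Lemma~\ref{lem:vsbr}, the $m$ values $P_{s,l}(z)$ can be computed in parallel, in depth $O(\log m)$ and width $C(m)^{O(1)}$, while $z$ is carried along. One layer of thresholds gives the $b_l$. The factors in \eqref{eq:stage} are affine in the $b_l$, and $m$ binary trees multiply them in depth $O(\log m)$ and width $O(m^2)$. As $C(m)\ge m^2-1\ge3$, constants and powers of $m$ are absorbed into $C(m)^{a_0}$.
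\end{proof}

Attach \eqref{eq:select}, as an affine gate with weights $\theta_r$, and \eqref{eq:read}, as a layer of products followed by an affine output. We obtain an elementary network of depth at most $D+3$, with $O(p+DS^2)$ edges and gates. Replacement turns it into a standard architecture of depth at most $D+3$, with at most $c_1(p+DS^2)$ parameters, which shatters $pmk$ points. Here $c_1$ depends only on $\sigma$.

Choose
\[
k=\left\lfloor\frac{L}{2a_0\log m}\right\rfloor,\qquad p=\left\lfloor\frac{W}{2c_1}\right\rfloor .
\]
If $a$ is large enough, the conditions $L\ge am$ and $W\ge LC(m)^a$ give $k,p\ge1$, $D+3\le L$ and $c_1DS^2\le W/2$. The architecture is then within the budget, and $pmk=\Omega(WLm/\log m)$. This is the first inequality of Theorem~\ref{thm:main}.

\subsection{Construction of the recurrent network}\label{sub:rec}

The layers of the decoder have different coefficients. These coefficients do not depend on the labels, so we can supply them through the input sequence. Consider a cell with state $v\in\RR^{S+1}$ and update
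\begin{equation}\label{eq:cell}
v_i'=\lambda_i(v)\,\mu_i(v)+H\big(\gamma_i(v)\big)+\delta_{i1}\sum_{r=1}^p\theta_re_r,\qquad 1\le i\le S+1 .
\end{equation}
Here $\lambda_i,\mu_i,\gamma_i$ are affine functions. Their coefficients, together with $e$, form the input of the cell. When $e=0$, the input can make each $v_i'$ an arbitrary elementary gate applied to $v$. Where no threshold is wanted we take $\gamma_i\equiv-1$, which keeps the evaluation safe.

For each pair $(r,\nu)$ we define a sequence of cell inputs, to be applied from $v=0$. The first call loads $\theta_r$ into $v_1$. The next $D$ calls run the layers of Lemma~\ref{lem:decoder} in the first $S$ coordinates. In the call after $B_\nu$ is computed, its value is copied to $v_{S+1}$, and all later calls keep it there. Hence, with $\theta_r$ as in Section~\ref{sub:stage}, after any number $n\ge D+2$ of calls we have $v_{S+1}=y_{r\nu}$.

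The cell is an elementary network with $O(p+S^2)$ edges and gates, arranged in four layers:
\begin{enumerate}
\item products of coefficients with state coordinates, copies of the constant terms, and $\sum_r\theta_re_r$;
\item the values $\lambda_i(v),\mu_i(v),\gamma_i(v)$;
\item the products and thresholds in \eqref{eq:cell};
\item the final sums.
\end{enumerate}
The value $\sum_r\theta_re_r$ is carried through the second and third layers.

Apply replacement to the cell, and let $h$ list all the resulting units. The matrix $A$ connects each layer to the next one and the fourth to the first, and $B$ connects the input to the first layer. Each gate of the fourth layer is represented by an affine function of one unit, so we can choose $h_0$ to represent $v=0$ exactly. Present the $n$-th cell input at time $4n-3$, and present zero at all other times. The fourth layer at time $4n$ then represents the result of $n$ calls of the replaced cell. As in Section~\ref{sec:prelim}, this result converges to the exact one as $\eta\downarrow0$.

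Take $n=\lfloor T/4\rfloor$, delay $v_{S+1}$ by $T-4n\le3$ further identity units, and output $H(v_{S+1}-\frac12)$. The architecture has at most $c_2(p+S^2)$ parameters, with $c_2$ depending only on $\sigma$. It shatters $pmk$ sequences provided that $T\ge4(D+2)$. Choose
\[
k=\left\lfloor\frac{T}{8a_0\log m}\right\rfloor,\qquad p=\left\lfloor\frac{w}{2c_2}\right\rfloor .
\]
For large enough $a$, the conditions $T\ge am$ and $w\ge C(m)^a$ give $k,p\ge1$, $4(D+2)\le T$ and $c_2S^2\le w/2$. This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Future work}

The order of $\VC_\sigma(W,L)$ remains unknown, and our results point to two ways of narrowing it. The first is to extend Theorem~\ref{thm:osc} from lines to the whole parameter space. This could save a factor $\log L$ in the VC dimension, which is all that can be saved without separating $\VP$ from $\VNP$. Our proof relies on Wronskians and is one-dimensional. The second is to replace \eqref{eq:P} by polynomials with the same sign behavior and smaller circuits, which could make the quadratic lower bound unconditional. We also note that our constructions use extremely large weights and exact real arithmetic, as the definition of the VC dimension permits. They make no claim about networks of bounded precision.

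\appendix
\section{Additional proofs}\label{app}

\paragraph{Proof of Theorem~\ref{thm:osc}.}
We use a theorem of P\'olya \cite{Polya}, in the spirit of the Wronskian method of \cite{KPT}. Let $g_1,\dots,g_M$ be polynomials, and suppose that none of the Wronskians of $(g_1,\dots,g_j)$, $1\le j\le M$, has a zero in an open interval $J$. Then every nonzero linear combination of the $g_i$ has at most $M-1$ zeros in $J$.

Let $\sigma$ have $\rho$ breakpoints and pieces of degree at most $\delta$, and put $\Delta=2\delta$. We may assume that $W\ge2$ and $L\ge\Delta^4$. The \emph{level} of a unit is the length of the longest path leading to it. A \emph{cell} is an open interval or a single point of the $\tau$-axis. It is \emph{$t$-regular} if, on this cell, the argument of each hidden unit of level at most $t$ either stays within one piece of $\sigma$ or is constantly equal to one breakpoint. A point is $t$-regular for every $t$.

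On a $t$-regular cell, all inputs and all units of level at most $t$ are polynomials in $\tau$ of degree at most $\Delta^t$. Indeed, one level turns a degree $d\geq 1$ into at most $\delta(d+1)\le\Delta d$.

We refine cells in blocks of
\[
q=\lfloor\tfrac14\log_\Delta L\rfloor
\]
levels, so that the large degree enters the count only once per block. Let $I$ be an open $t$-regular cell, with $t\le L$. Let $v_1,\dots,v_n$ be the polynomials that describe, on $I$, the inputs in use and the hidden units of level at most $t$. Each such input has an outgoing weight and each unit has a bias, so $n\le W$. Let $V\subseteq\RR[\tau]$ be the span of all monomials in $\tau,v_1,\dots,v_n$ of total degree at most $\Delta^q$. Then
\[
M:=\dim V\le(W+2)^{\Delta^q},
\]
and every member of $V$ has degree at most $\Delta^{t+q}\le\Delta^{2L}$.

Choose a basis $g_1,\dots,g_M$ of $V$. The Wronskians of its initial segments are nonzero polynomials, by linear independence, and have degree at most $M\Delta^{2L}$. Cut $I$ at all their zeros. This gives at most $3M^2\Delta^{2L}$ cells. On each of the open ones, every nonzero member of $V$ has fewer than $M$ zeros.

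Now let $0\le j<q$, and let $J$ be an open $(t+j)$-regular cell contained in one of these cells. On $J$, the units of level at most $t+j$ are polynomials of total degree at most $\Delta^j$ in $\tau,v_1,\dots,v_n$, by the same recursion as above. Since $\Delta^j+1\le\Delta^q$, the argument of a unit of level $t+j+1$, minus any breakpoint, agrees on $J$ with a member of $V$. This member is either identically zero or has fewer than $M$ zeros in $J$. Hence $J$ splits into at most $3\rho WM$ cells that are $(t+j+1)$-regular.

Altogether, $I$ splits into at most
\[
3M^2\Delta^{2L}\,(3\rho WM)^q
\]
cells that are $(t+q)$-regular. The logarithm of this number is $O(L+q\Delta^q\log W)$. As $q\Delta^q\le\Delta^{2q}\le\sqrt L$ and $\log W\le\sqrt L$, it is $O(L)$. Starting from $\RR$ and using $\lceil L/q\rceil$ blocks, we obtain $2^{O(L^2/\log L)}$ cells. On each of them the output is a polynomial of degree at most $\Delta^L$, so the label changes at most $2\Delta^L$ times there. This proves the upper bound.

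For the lower bound, take the decoder of Lemma~\ref{lem:decoder} with input $\theta=\tau$ and output $B_0-\frac12$, and apply replacement. At the increasing points $\tau=4^{2u+1}$, $0\le u<2^{mk}$, the label is the parity of $u$. It therefore changes at least $2^{mk}-1$ times. Choose $m=\lfloor L/a\rfloor$ and $k$ as in Section~\ref{sub:ff}, so that $mk=\Omega(L^2/\log L)$ and the depth is at most $L$. If $\VP=\VNP$, the number of parameters is $O(DS^2)=L^{O(1)}$. \qed

\paragraph{Proof of the upper bound in Theorem~\ref{thm:gate}.}
This is the argument of \cite{BMM,Telgarsky}, included for completeness. We use the following form of Warren's bound \cite[Theorem~8.3]{AB}: if $f_1,\dots,f_K$ are polynomials of degree at most $d$ in $p\le K$ variables, then $(H(f_1),\dots,H(f_K))$ takes at most $2(2eKd/p)^p$ values.

Suppose that $n\ge p$ inputs are shattered. Fix the values, on these inputs, of all threshold gates of level less than $t$. The arguments of the threshold gates of level $t$ are then at most $nU$ polynomials in the parameters, of degree at most $\beta^L$. Applying Warren's bound at each level gives
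\[
2^n\le\big(4enU\beta^L/p\big)^{pL}.
\]
With $r=n/p$ and $U\le\beta^L$, this implies $r\le L\log(4er)+2L^2\log\beta$. Hence $r=O(L^2\log\beta)$. \qed

\paragraph{Proof of Lemma~\ref{lem:gadget}.}
Inside a piece of degree at least two, choose a point $\xi$ with $\sigma'(\xi)\sigma''(\xi)\ne0$. By Taylor expansion, locally uniformly,
\[
\frac{\sigma(\xi+\eta x)-\sigma(\xi)}{\eta\,\sigma'(\xi)}\to x,
\qquad
\frac{\sigma(\xi+\eta x+\eta y)-\sigma(\xi+\eta x)-\sigma(\xi+\eta y)+\sigma(\xi)}{\eta^2\sigma''(\xi)}\to xy .
\]
Next choose a breakpoint $\zeta$ at which the polynomials $\pi_-$ on the left and $\pi_+$ on the right are different. Choose $r\ge0$ with $\pi_-^{(r)}(\zeta)\ne\pi_+^{(r)}(\zeta)$, and put
\[
G_\eta(x)=\eta^{-2r}\sum_{j=0}^r(-1)^{r-j}\binom rj\,\sigma(\zeta+\eta x+j\eta^2).
\]
Let $x$ range over a compact subset of $\RR\setminus\{0\}$. For small $\eta$, all $r+1$ arguments lie in the piece adjacent to $\zeta$ on the side given by the sign of $x$. By the mean value theorem for finite differences, $G_\eta(x)\to\pi_\pm^{(r)}(\zeta)$ uniformly, where $\pm$ is that sign. Therefore
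\[
\frac{G_\eta(x)-\pi_-^{(r)}(\zeta)}{\pi_+^{(r)}(\zeta)-\pi_-^{(r)}(\zeta)}\to H(x),
\]
and we can take $\kappa=\max(3,r+1)$. \qed

\end{document}
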